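# Clustering with Center Constraints in Low Dimension: The Price of Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with center constraints, we choose centers among $n$ points, pairwise at distance at least $1$, so as to minimize the total distance from the points to their nearest centers. In fixed dimension, Chalermsook and Venkatasubramanian round a geometric LP to obtain centers that are $1-\varepsilon$ apart, at $O(1/\varepsilon)$ times the optimal cost. We study how far this can be improved.

Unless P = NP, no algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ reduces the exponent of $1/\varepsilon$, even in the plane. For the sum-of-squares hierarchy over their LP we find the exact tradeoff, with no complexity assumption. In every fixed dimension $d\ge2$, for $\varepsilon\le 1/50$ and all $t$ above a constant, the gap between level $t$ and the best $(1-\varepsilon)$-separated solution is
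$$1+\Theta\!\left(\frac{1}{\varepsilon\, t^{1/(d-1)}}\right).$$
We attain this ratio deterministically in time $2^{O(t)}\mathrm{poly}(n)$. We also show that on weighted planar conflict graphs the problem has no constant-factor approximation unless P = NP, while it has an approximation scheme when the ratio of the edge weights is bounded.

## 1 Introduction

Let $V$ be a set of $n$ points with a metric $\mathrm{dist}$, and let $G$ be a graph on $V$ whose edges mark the pairs that cannot both be centers. We study the minimum edge-weighted independent set problem (MWIS).

**Problem 1.1 (MWIS).** Among the independent sets $S$ of $G$, minimize $\mathrm{cost}(S)=\sum_{v\in V}\mathrm{dist}(v,S)$.

Chalermsook and Venkatasubramanian [5] motivate the problem by constrained clustering and database repair, and single out two cases. In d-MWIS, two points conflict when they are less than unit distance apart. In w-MWIS, the metric is the shortest path metric of an edge weighting of $G$. Let $\Delta$ be the ratio of the largest distance to the smallest. They show that in both cases the $2\Delta$ approximation, which they credit to Kolahi et al., is optimal up to a constant. Their hard instances are neither low-dimensional nor planar, and this leaves two questions.

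**Euclidean space.** For d-MWIS in $\mathbb R^d$, the algorithm of [5] relaxes the separation to $1-\varepsilon$ and pays a factor $O(1/\varepsilon)$. The accompanying lower bound excludes only the factor $1$. Is the dependence on $\varepsilon$ necessary, and would a stronger relaxation remove it?

**Planar graphs.** For w-MWIS on unweighted planar graphs, [5] gives NP-hardness and a PTAS. The approximability of the weighted case is left open.

### 1.1 Our Contributions

Our first result is that the exponent of $1/\varepsilon$ is optimal in the plane unless P = NP, when $\varepsilon$ is part of the input (Theorem 1). If the separation is not relaxed, even the ratio $2^n$ is NP-hard to achieve.

Our main result determines what is gained by strengthening the LP of [5]. For fixed $d\ge 2$, $\varepsilon\le1/50$ and $t$ above a constant, the gap at level $t$ of the sum-of-squares hierarchy is $1+\Theta(\varepsilon^{-1}t^{-1/(d-1)})$ (Theorem 7). Thus a constant gap takes $\Theta(\varepsilon^{1-d})$ levels.

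Solving level $t$ directly takes time $n^{O(t)}$. We reach the same ratio in time $2^{O(t)}\mathrm{poly}(n)$ (Theorem 8). This gives an efficient approximation scheme for each fixed $\varepsilon$, and it saves a factor $\log^{1/(d-1)}n$ in polynomial time. Saving every power of $\log n$ would put 3SAT in time $2^{N^{\gamma}}$ for every $\gamma>0$.

Finally, we prove similar lower and upper bounds for planar graphs (Theorems 14 and 15). Table 1 collects the results.

**Table 1.** Approximation ratios for fixed $d\ge2$ and $\gamma>0$. The second row is unconditional, for the ranges of $\varepsilon$ and $t$ above. The other lower bounds assume P ≠ NP.

| Setting | Upper bound in [5] | Our lower bound | Our upper bound |
|---|---|---|---|
| $\mathbb R^d$, separation $1-\varepsilon$, polynomial time | $O(1/\varepsilon)$ | $1/\varepsilon^{1-\gamma}$ | $1+O\big(\frac1{\varepsilon\log^{1/(d-1)}n}\big)$ |
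| $\mathbb R^d$, separation $1-\varepsilon$, level $t$ | $O(1/\varepsilon)$ | $1+\Omega\big(\frac1{\varepsilon t^{1/(d-1)}}\big)$ | $1+O\big(\frac1{\varepsilon t^{1/(d-1)}}\big)$ |
| $\mathbb R^2$, separation $1$ | $2\Delta$ | $\Delta^{1-\gamma}$ | |
| Weighted planar graphs | $2\Delta$ | $\Delta^{1-\gamma}$ | $1+O\big(\frac{\Delta\log\log n}{\log n}\big)$ |

We know of no published improvement on [5] in these settings, but our tools have close precedents. Encoding constraints by small displacements of disks appears in work on distant representatives [9] and on geometric constraint satisfaction [17]. Wiring a formula into a grid while tracking its gap is the method of [16, 3, 13]. It was recently applied to low-dimensional clustering [8] and, closest to our reduction, to packing unit balls [4]. We use symmetric gadgets of diameter $O(\varepsilon)$, so that all states of a gadget have the same small cost and a failed gadget costs a constant.

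The approximation lower bounds in [13, 8, 4] assume Gap-ETH, and under that hypothesis our running time is optimal too. However, [20] reports an announced algorithm that would refute it. None of our theorems assumes ETH or Gap-ETH.

Our algorithms use shifting [2, 11], filtering [6, 5], and a reference solution near the cuts [7]. The precision varies along a random dissection, in the spirit of [1, 13]. The new step is a rule that replaces each center individually and nearly preserves both cost and separation. It leaves only $2^{O(j)}$ candidates per unit volume at depth $j$ of the dissection, whatever $\varepsilon$ is.

**Organization.** Section 3 builds the hard Euclidean instances. Section 4 gives the tight gap and the algorithm. Section 5 treats planar graphs.

## 2 Preliminaries

**Bi-criteria Approximation:** A set is *$\beta$-separated* if its points are pairwise at distance at least $\beta$. Let $\mathrm{OPT}_\beta$ be the least cost of a $\beta$-separated subset of $V$, and let $\mathrm{OPT}=\mathrm{OPT}_1$. An $(\alpha,\beta)$ approximation returns a $\beta$-separated set of cost at most $\alpha\,\mathrm{OPT}$. Hidden constants may depend on $d$, but never on $\varepsilon$. The Euclidean algorithm is stated for the real RAM with the floor function. All hard instances have rational coordinates.

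**Normal Formulas:** A CNF formula is *normal* if each clause has at most three literals and each variable occurs twice positively and once negatively. Any 3CNF formula $\Phi_0$ can be converted in polynomial time into a normal formula $\Phi$ of proportional size, such that:

- **(N1)** Substituting a suitable literal of $\Phi_0$ for each variable of $\Phi$ turns every clause of $\Phi$ into a clause of $\Phi_0$ or a tautology.
- **(N2)** The least number of violated clauses of $\Phi$ is at least a positive constant times that of $\Phi_0$.

To do so, first bound the number of occurrences by the expander construction of Papadimitriou and Yannakakis [18]. Then give each occurrence its own copy of the variable, join the copies in a cycle of implications, and negate copies as needed.

**Sum of Squares:** Consider a linear program over 0/1 variables with constraints $g\ge0$. Polynomials are reduced by $x^2=x$. A *level-$t$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t+1$ such that
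$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[q^2]\ge0,\qquad \tilde{\mathbb E}[q^2g]\ge0$$
for all constraints $g$ and all $q$ of degree at most $t$. The level-$t$ value is the minimum of $\tilde{\mathbb E}[\text{objective}]$.

## 3 Hardness of Approximation

**Theorem 1.** *Fix $\gamma,\theta\in(0,1)$, $b>0$ and $d\ge2$. Let $N$ denote the number of clauses of a formula.*

*(a) Unless P = NP, d-MWIS in $\mathbb R^2$ has no $(O(\varepsilon^{\gamma-1}),1-\varepsilon)$ approximation that takes $\varepsilon$ as input and runs in time $\mathrm{poly}(n,1/\varepsilon)$. Nor does it have a polynomial-time $(\alpha,1)$ approximation with $\alpha=\Delta^{1-\gamma}$ or $\alpha=2^n$.*

*(b) A polynomial-time $(1+1/(\varepsilon\log^b n),1-\varepsilon)$ approximation in $\mathbb R^2$ would solve 3SAT in time $2^{O(N^{2/b})}$.*

*(c) Suppose that a $(1+\eta,1-\varepsilon)$ approximation in $\mathbb R^d$ can be found in time $T((\varepsilon\eta)^{1-d})\,\mathrm{poly}(n)$, with $T$ nondecreasing. Then, in time $T(O(N))\,\mathrm{poly}(N)$, one can distinguish satisfiable 3CNF formulas from those in which every assignment violates $\theta N$ clauses.*

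The theorem follows from one reduction, which we reuse in Section 4.

**Lemma 2.** *Given a normal formula $\Phi$ with $N$ clauses and a rational $\varepsilon\in(0,1/50]$, we can build in polynomial time a set of $O(N^{d/(d-1)})$ points in $\mathbb R^d$, with $\Delta=O(N/\varepsilon)$. There is a number $B=O(\varepsilon N^{d/(d-1)})$ such that:*

- *If $\Phi$ is satisfiable, then $\mathrm{OPT}\le B$.*
- *From any $(1-\varepsilon)$-separated set $S$ we can compute an assignment that violates at most $6(\mathrm{cost}(S)-B)$ clauses.*

We need a classical fact about routing on meshes.

**Lemma 3.** *Every permutation of $[m]^\ell$ is a composition of $2\ell-1$ permutations, each of which changes only one fixed coordinate.*

**Proof.** Use induction on $\ell$, the case $\ell=1$ being trivial. Partition $[m]^\ell$ into lines along the last axis. For each element, join its source line to its target line. This bipartite multigraph is $m$-regular, so it has a proper edge coloring with $m$ colors. Move each element along its line to the position given by its color. Within each slice, route the elements to their target lines by induction. Finally, correct the last coordinate. ∎

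**Construction of the wires:** Take a multiple $m$ of $3$ with $m^{d-1}\ge3N$ and $m=O(N^{1/(d-1)})$. Call the elements of $[m]^{d-1}$ *tracks*, and split them into triples $\{s-e_1,s,s+e_1\}$. Give each clause its own triple, with one track for each of its literals. Separately, give each variable its own triple, with $s+e_1$ for its negative occurrence and the other two tracks for its positive occurrences. We must connect the clause track of each occurrence to its variable track.

Extend this matching to a permutation and apply Lemma 3. We realize the factors one above another in $\mathbb Z^d$, with $e_d$ pointing up and track $s$ at horizontal position $2s$. A factor permutes each of a family of parallel lines of tracks, and these lines lie in disjoint vertical planes. In one such plane, we realize a permutation $\pi$ of $[m]$ by the paths
$$(2i,0)\to(2i,i)\to(2\pi(i)+1,i)\to(2\pi(i)+1,m+1)\to(2\pi(i),m+1)\to(2\pi(i),m+2).$$
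These paths meet only in pairs, at points where both go straight and are perpendicular. The total height is $H=(2d-3)(m+2)$. Discard the paths that belong to no occurrence.

For a clause with middle track $s$, put a *clause vertex* at $(2s,-1)$. Join it to the start of each of its paths by going horizontally, if necessary, and then up. In each of the four directions $\pm e_1,\pm e_d$ that is still unused, add a unit edge leading to a *stop vertex*. For a variable with middle track $s$, put a *variable vertex* at $(2s,H+1)$. Extend its three paths to it by going up and then, if necessary, horizontally.

Each clause now has four directed *wires*, each of length $O(m)$. A positive wire enters its variable in direction $e_1$ or $e_d$, and a negative wire enters in direction $-e_1$. Scale the drawing by $2$ and call the lattice points on it *sites*. There are $O(Nm)$ sites. After scaling, two sites are at distance $1$ only if they are consecutive on a wire.

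**Construction of the points:** Each unit edge $h$ of a wire has a direction $u_h$ and a *rest value* $b_h$. We set $b_h=-1$ on the final horizontal segment of each negative wire, and $b_h=0$ elsewhere. A vector $z$ is *active on $h$* if $\langle z,u_h\rangle=b_h+1$. Each site $p$ gets a set $D_p$ of displacements.

| Site $p$ | $D_p$ |
|---|---|
| stop | $\{0\}$ |
| clause | $\{\pm e_1,\pm e_d\}$ |
| variable | $e_1+e_d$ (true) and $0$ (false) |
| straight passage of one wire, along edge $h$ | $\{b_hu_h,\ (b_h+1)u_h\}$ |
| bend between edges $h,h'$ | $\{b_hu_h+b_{h'}u_{h'},\ (b_h+1)u_h+(b_{h'}+1)u_{h'}\}$ |
| crossing with directions $u,u'$ | $\{0,u,u',u+u'\}$ |

**Observation 3.1.** A clause displacement is active on exactly one of its four wires. At an interior site of a wire, a displacement is active on the incoming edge exactly when it is active on the outgoing edge, and the two wires at a crossing are independent. A stop is never active. A variable displacement is active on exactly the wires whose literals it makes true.

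The point set is $V=\bigcup_pV_p$, where
$$V_p=\{(1+\varepsilon)p+4\varepsilon z: z\in D_p\}.$$
All distances lie between $4\varepsilon$ and $O(N)$. Each $V_p$ is a point, a pair, or the vertex set of a square. Hence the sum $c_p$ of the distances from one point of $V_p$ to the others does not depend on that point. Put $B=\sum_pc_p=O(\varepsilon Nm)$.

**Analysis:** We first identify the conflicts.

**Lemma 4.** *Two points of the same site are at distance less than $1/4$, and points of different sites are at distance more than $3/4$. Points of different sites are at distance more than $1$, with one exception. If they lie at the tail and head of a wire edge $h$, and only the tail displacement is active on $h$, then their distance is less than $1-\varepsilon$.*

**Proof.** Any two displacements $z,z'$ satisfy $\|z'-z\|\le2\sqrt2$, and $8\sqrt2\,\varepsilon<1/4$. This gives the first sentence. It also handles nonconsecutive sites, which are at least $\sqrt2$ apart.

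Across an edge $h$, the two points differ by $(1+\varepsilon)u_h+4\varepsilon(z'-z)$. Outside the exceptional case we have $\langle z'-z,u_h\rangle\ge0$, so the distance is at least $1+\varepsilon$. In the exceptional case this inner product is $-1$, and the squared distance is at most
$$(1+\varepsilon)^2-8\varepsilon(1+\varepsilon)+128\varepsilon^2=1-6\varepsilon+121\varepsilon^2<(1-\varepsilon)^2. \qquad∎$$

For any assignment $\sigma$, define a set $S_\sigma$ with one point per site as follows. Variable sites follow $\sigma$. Each clause selects its first true literal, or its first literal if none is true. At the clause sites and interior sites, the selected wires are active and the other wires are not.

**Lemma 5.** *The point of $S_\sigma$ at a given site depends on at most six variables. Two points of $S_\sigma$ can conflict only across an edge of a wire whose clause is violated by $\sigma$.*

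**Proof.** A variable site depends on one variable, and any other site depends on at most two clauses. By Observation 3.1 and Lemma 4, a conflict can occur only on the last edge of a selected wire, and only if its literal is false. ∎

**Lemma 6.** *Let $S$ be $(1-\varepsilon)$-separated, and suppose that $e$ sites are empty, meaning that they contain no point of $S$. Then $\mathrm{cost}(S)\ge B+e/2$, and $S$ determines an assignment that violates at most $3e$ clauses.*

**Proof.** By Lemma 4, a nonempty site $p$ contains exactly one center, and its points pay exactly $c_p$. The points of an empty site pay at least $\frac34|V_p|\ge c_p+\frac12$.

Read the assignment from the variable sites, choosing arbitrarily at empty ones. Consider a clause whose four wires contain no empty site. Its displacement is active on one wire. By Lemma 4 and Observation 3.1, activity propagates to the end of that wire. The end must then be a variable that satisfies the clause. Each site lies on the wires of at most three clauses, so at most $3e$ clauses are violated. ∎

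If $\sigma$ satisfies $\Phi$, then $S_\sigma$ is feasible and costs $B$. Together with Lemma 6, this proves Lemma 2.

**Proof of Theorem 1.** Normalize the formula and apply Lemma 2. If the formula is satisfiable, a $(1+\eta,1-\varepsilon)$ approximation yields an assignment that violates at most
$$6\eta B\le C\,\varepsilon\eta\, N^{d/(d-1)} \tag{1}$$
clauses, where $C$ depends only on $d$. Whenever (1) is below $1$, we can decide satisfiability.

For (a), take $\varepsilon=N^{-\lceil4/\gamma\rceil}$ for the first two ratios and $\varepsilon=4^{-n}$ for the third. The number $n$ of points does not depend on $\varepsilon$, and (1) tends to $0$ in each case.

For (b), take $\varepsilon=1/50$ and add isolated faraway points until $\log^bn>CN^2$. This preserves both items of Lemma 2, and $n=2^{O(N^{2/b})}$.

For (c), take $\varepsilon=1/50$ and let $\varepsilon\eta$ be a small constant times $N^{-1/(d-1)}$. Then (1) is an arbitrarily small constant times $N$, which suffices by (N2). ∎

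## 4 Euclidean Instances (d-MWIS)

The relaxation of [5] has a variable $x(u)$ for opening $u$ and a variable $y(u,v)$ for serving $v$ from $u$:
$$\begin{aligned}\text{(LP)}\qquad\min\ &\textstyle\sum_{u,v}\|u-v\|\,y(u,v)\\ \text{s.t. }&\textstyle\sum_{u:\|u-p\|<1/2}x(u)\le1&&(p\in\mathbb R^d),\\ &\textstyle\sum_u y(u,v)\ge1&&(v\in V),\\ &x(u)\ge0,\quad 0\le y(u,v)\le x(u)&&(u,v\in V).\end{aligned}$$
Let $\mathrm{SOS}_t$ be its level-$t$ value. Let $\Gamma_d(\varepsilon,t)$ be the least $\Gamma$ such that $\mathrm{OPT}_{1-\varepsilon}\le\Gamma\cdot\mathrm{SOS}_t$ for all finite $V\subset\mathbb R^d$.

**Theorem 7.** *For every $d\ge2$ there is a $t_0$ such that, for all $t\ge t_0$ and $0<\varepsilon\le1/50$,*
$$\Gamma_d(\varepsilon,t)=1+\Theta\big(\varepsilon^{-1}t^{-1/(d-1)}\big).$$

**Theorem 8.** *Fix $d\ge2$. For all $0<\varepsilon\le1/2$ and $\eta>0$, d-MWIS in $\mathbb R^d$ has a deterministic $(1+\eta,1-\varepsilon)$ approximation running in time $2^{O((\varepsilon\eta)^{1-d})}\mathrm{poly}(n)$.*

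Here $\eta$ may be large. Taking $\eta=1/(\varepsilon\log^{1/(d-1)}n)$ gives the first row of Table 1.

### 4.1 Integrality Gap

We start from the following theorem of Grigoriev and Schoenebeck. For a clause $C$, let $\nu_C$ be the polynomial indicating that $C$ is violated.

**Theorem 9 ([10, 19]).** *There is a constant $c>0$ such that, for all large $N$, some 3CNF formula with $\Theta(N)$ clauses has the following properties. Every assignment violates at least $cN$ clauses. There is a linear functional $\tilde{\mathbb E}_0$ on polynomials of degree at most $cN$ with $\tilde{\mathbb E}_0[1]=1$, $\tilde{\mathbb E}_0[q^2]\ge0$ whenever $2\deg q\le cN$, and $\tilde{\mathbb E}_0[q\,\nu_C]=0$ for all clauses $C$ whenever $\deg q+3\le cN$.*

**Proof of the lower bound in Theorem 7.** Take $N=\Theta(t)$ with $cN\ge12t+15$, and normalize the formula. By (N1), the functional transfers by substitution. By (N2), every assignment still violates $\Omega(N)$ clauses. Build the instance of Section 3; here $\varepsilon$ need not be rational. By Lemma 6, $\mathrm{OPT}_{1-\varepsilon}\ge B+\Omega(N)$.

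Substitute for $x(u)$ the indicator of $u\in S_\sigma$. By Lemma 5, this is a 0/1-valued polynomial in $\sigma$ of degree at most $6$. Put $y(u,v)=x(u)$ if $u$ and $v$ belong to the same site, and $y(u,v)=0$ otherwise. Define $\tilde{\mathbb E}$ by making this substitution and applying $\tilde{\mathbb E}_0$. The objective becomes the constant $B$, and $\tilde{\mathbb E}[q^2]\ge0$.

Every constraint $g$ outside the first family becomes 0/1-valued, so $\tilde{\mathbb E}[q^2g]=\tilde{\mathbb E}[(qg)^2]\ge0$. For a constraint $g=1-\sum_{u\in K}x(u)$ of the first family,
$$g^2-g=\sum_{u,u'\in K,\ u\ne u'}x(u)x(u').$$
The points of $K$ conflict pairwise. By Lemma 5, each product either vanishes identically or equals $x(u)x(u')\nu_C$, where $C$ is the clause of the wire edge between the two sites. So again $\tilde{\mathbb E}[q^2g]=\tilde{\mathbb E}[(qg)^2]\ge0$.

Hence $\mathrm{SOS}_t\le B$, and the gap is at least $1+\Omega(N/B)=1+\Omega(\varepsilon^{-1}t^{-1/(d-1)})$. ∎

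### 4.2 Approximation Algorithm

We work with the truncated costs
$$f_v(S)=\min\{1,\mathrm{dist}(v,S)\},\qquad f(S)=\sum_vf_v(S).$$
Extending a $(1-\varepsilon)$-separated set $T$ to a maximal one gives cost at most $f(T)$, so it suffices to make $f$ small. Let $\delta=\varepsilon/5$, and let $k=2^K\ge2$ be a parameter.

**Step 1: Radii and Anchors.** Compute $r\ge0$ minimizing $\sum_vr_v$ subject to
$$r_u+r_v\ge\min\{\|u-v\|,\,1-\|u-v\|\}\qquad(u,v\in V). \tag{2}$$
This is the symmetrized dual of an assignment problem, so it takes $O(n^3)$ operations.

**Lemma 10.** *For every $1$-separated $S$, the vector $(f_v(S))_v$ satisfies (2). Moreover, $r_c\le r_v+\|v-c\|$ for all $c,v\in V$.*

**Proof.** The constraint is clear if $f_u(S)$ or $f_v(S)$ equals $1$. Otherwise, their sum is at least $\|u-v\|$ if $u$ and $v$ have the same nearest center, and at least $1-\|u-v\|$ if they do not.

The right side of (2) is $1$-Lipschitz in each argument, so $r'_c=\min_v(r_v+\|v-c\|)$ is also feasible. Since $r'\le r$ and $r$ is optimal, $r'=r$. ∎

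Scan the points by nondecreasing $r_v$. If some anchor lies within distance $1/2$ of $v$, let $a(v)$ be such an anchor. Otherwise make $v$ an *anchor* and put $a(v)=v$. From (2) we get the following.

**Observation 4.1.** For every $v$, we have $r_{a(v)}\le r_v$ and $\|v-a(v)\|\le\min\{2r_v,1/2\}$. Distinct anchors $a,a'$ are more than $1/2$ apart, and hence at least $1-r_a-r_{a'}$ apart.

**Step 2: Selecting Candidates.** Partition space into *blocks* $2z+[0,2)^d$ with $z\in\mathbb Z^d$. Two blocks are *adjacent* if their indices differ by at most $1$ in each coordinate. The blocks that meet an open unit ball are pairwise adjacent.

Choose a shift $\tau\in\{0,\dots,k-1\}$. The *rank* of block $z$, and of its points, is the least $j\in\{0,\dots,K\}$ such that $z_i\equiv\tau\pmod{k/2^j}$ for some $i$. The *wall* $W$ is the union of the blocks of rank $0$. For a fixed point $c$ and a uniformly random shift,
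$$\Pr[\mathrm{rank}(c)\le j]\le d\,2^j/k,\qquad\Pr[\mathrm{dist}(c,W)\le2]\le4d/k. \tag{3}$$

We will always open the set $F$ of anchors $a$ with $r_a\le\delta$ and $\mathrm{dist}(a,W)\le1$. A point $c\in V$ of rank $j$ is

- *absorbed* if $r_c\le\delta$ and $a(c)\in F$;
- *dropped* if $r_c>\delta$ and, in addition, $\mathrm{dist}(c,W)\le2$ or $r_c>\delta4^j$;
- *kept* otherwise.

A kept point has $r_c\le\delta4^j$. It also lies outside $W$. This is immediate if $r_c>\delta$. If $r_c\le\delta$, then $a(c)\notin F$ forces $\mathrm{dist}(a(c),W)>1$, and $c$ is within $1/2$ of $a(c)$.

Divide each block of rank $j\ge1$ into equal cubical *tiles* of side $\Theta(\delta4^{-j})$ and diameter at most $\delta4^{-j}$. The *core* of a tile $Z$ is $\{v\in V:\mathrm{dist}(v,V\cap Z)\le1/4\}$. The *representative* of $Z$ is a point of $V\cap Z$ that minimizes the total distance to the core. For a kept point $c$, let $\hat c$ be the representative of its tile. The points $\hat c$ are the *candidates*.

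**Lemma 11.** *A block of rank $j$ contains $O(16^{jd})$ candidates.*

**Proof.** By Observation 4.1, the kept points of the block have $O(1)$ anchors in total, and each is within $2\delta4^j$ of its anchor. A ball of this radius meets $O(16^{jd})$ tiles of the block. ∎

For a $1$-separated set $S$, define
$$T_\tau(S)=F\cup\{\hat c: c\in S\text{ is kept}\}.$$
For $c\in S$, let $P_c$ consist of the points $v$ with $f_v(S)<1$ whose nearest center is $c$, with ties broken by a fixed order. Put $P_c=\emptyset$ for $c\notin S$.

**Lemma 12.** *The set $T_\tau(S)$ is $(1-\varepsilon)$-separated. With $\lambda=26d/(\varepsilon k)$, every $c$ satisfies*
$$\mathbb E_\tau\sum_{v\in P_c}f_v(T_\tau(S))\le\sum_{v\in P_c}\big((1+\lambda)f_v(S)+\lambda r_v\big). \tag{4}$$

**Proof.** Two points of $F$ are at least $1-2\delta$ apart, and so are the representatives of two points of $S$. Now let $a\in F$ and let $c$ be kept. If $r_c>\delta$, then $\mathrm{dist}(c,W)>2$, so $\|c-a\|>1$. If $r_c\le\delta$, then $a(c)\ne a$, and Observation 4.1 gives $\|c-a\|\ge1-4\delta$. In both cases $\|\hat c-a\|\ge1-5\delta=1-\varepsilon$.

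To prove (4), fix $c\in S$ and bound the increase in cost for each possible outcome.

*Absorption.* This requires $r_c\le\delta$ and implies $\mathrm{dist}(c,W)\le2$, so it has probability at most $4d/k$. Each point of $P_c$ can then use $a(c)$, at an extra cost of at most $2r_c$.

*Dropping.* This requires $r_c>\delta$. By (3), it has probability at most
$$\frac{4d}k+\frac dk\sqrt{\frac{r_c}\delta}\le\frac{5d\,r_c}{\delta k}.$$
Each point of $P_c$ then pays at most $1$.

For a given $c$, only one of these two outcomes is possible. Their expected contribution for $v\in P_c$ is therefore at most $25d\,r_c/(\varepsilon k)$. By Lemma 10, $r_c\le r_v+f_v(S)$.

*Keeping.* Suppose $c$ is kept and has rank $j\ge1$. The core of its tile lies at distance less than $1/2$ from $c$, so it is contained in $P_c$. By the choice of $\hat c$, the total cost of the core does not increase. Every other $v\in P_c$ has $f_v(S)>1/4$, so its cost rises by at most $\delta4^{-j}\le4\delta4^{-j}f_v(S)$. By (3), the expected relative increase is at most
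$$4\delta\sum_{j\ge1}4^{-j}\,\frac{d\,2^j}k\le\frac dk.$$
Adding the contributions proves (4). ∎

A point in no $P_c$ already has $f_v(S)=1$, and its cost cannot rise. Summing (4) over $c$ and using $\sum_v r_v\le f(S)$, we obtain
$$\mathbb E_\tau f(T_\tau(S))\le(1+2\lambda)f(S). \tag{5}$$

**Step 3: Opening the Centers.** For each shift, we minimize $f(T)$ exactly over all $(1-\varepsilon)$-separated sets $T$ that consist of $F$ and some candidates. The *state* of a block is its set of open candidates. Such a set has $O(1)$ points, so by Lemma 11 a block of rank $j\ge1$ has $2^{O(j)}$ states. There is nothing to choose in the wall.

For $0\le j<K$, the blocks of rank greater than $j$ form cubes with $k/2^j-1$ blocks on a side. We call these cubes *boxes of depth $j$*. The *separator* of such a box consists of its blocks of rank $j+1$, of which there are at most $d(k/2^j)^{d-1}$. A *chain* is the union of the separators of one box and of all boxes containing it.

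**Observation 4.2.** Blocks in different boxes of the same depth are not adjacent. Hence any family of pairwise adjacent blocks outside the wall lies in one chain. A chain has $O(k^{d-1})$ blocks, and the logarithm of its number of joint states is at most
$$\sum_{j\ge0}d\,(k/2^j)^{d-1}\,O(j+1)=O(k^{d-1}).$$

**Proof of Theorem 8.** Each separation constraint and each term $f_v$ involves only pairwise adjacent blocks. Assign it to the deepest separator it involves; a term that involves none is a constant. To solve a box, enumerate the joint states of its separator and evaluate the terms and constraints assigned to it. For each joint state, solve the boxes of the next depth inside it independently.

By Observation 4.2, this is exact and takes time $2^{O(k^{d-1})}\mathrm{poly}(n)$. Indeed, at most $n$ boxes of depth $0$ contain input points, and each contains at most $k^d$ boxes.

Let $k$ be the least power of two that is at least $\max\{2,52d/(\varepsilon\eta)\}$. Try all $k$ shifts and keep the best set. Applying (5) to an optimal $S$ shows that this set has $f(T)\le(1+\eta)\mathrm{OPT}$. ∎

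### 4.3 Rounding the Hierarchy

We now apply Lemma 12 to a pseudo-expectation. Extracting local distributions and gluing them along a decomposition are standard techniques; compare [12, 15]. Let $\tilde{\mathbb E}$ attain $\mathrm{SOS}_t$. Call $U\subseteq V$ *small* if each of its $1$-separated subsets has at most $(t-1)/2$ points. Write $x_J=\prod_{u\in J}x(u)$.

**Lemma 13.** *For each small $U$ there is a distribution $\mu_U$ on its $1$-separated subsets, and these distributions agree under restriction. If $U=\{u\in V:\|u-v\|<1\}$ is small, then*
$$\mathbb E_{S\sim\mu_U}f_v(S)\le\sum_u\|u-v\|\,\tilde{\mathbb E}[y(u,v)].$$

**Proof.** Call a monomial *null* if it contains $x(u)x(u')$ for a conflicting pair $u,u'$. Let $q$ be a null monomial of degree at most $t$, and let $g$ be the constraint at the midpoint of $u$ and $u'$. Since $q^2=q$ and every $\tilde{\mathbb E}[q^2x(w)]$ is nonnegative,
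$$0\le\tilde{\mathbb E}[q^2g]\le-\tilde{\mathbb E}[q]\le0.$$
So $\tilde{\mathbb E}[q]=0$.

For a $1$-separated $I\subseteq U$, put $\pi_I=\sum_J(-1)^{|J\setminus I|}x_J$, where $J$ ranges over the $1$-separated sets with $I\subseteq J\subseteq U$. On $1$-separated subsets of $U$, this polynomial is the indicator of $I$. Modulo null monomials, therefore,
$$\pi_I^2=\pi_I,\qquad\sum_{I\supseteq J}\pi_I=x_J,\qquad\pi_I^2\,x(u)=0\quad(u\in U\setminus I).$$
Thus $\mu_U(I)=\tilde{\mathbb E}[\pi_I^2]$ is a distribution with $\Pr[J\subseteq S]=\tilde{\mathbb E}[x_J]$. These probabilities determine it, which gives consistency.

For the last claim, the functional $L_I[\,\cdot\,]=\tilde{\mathbb E}[\pi_I^2\,\cdot\,]$ is nonnegative on every constraint of (LP). For $u\in U\setminus I$ it vanishes on $x(u)$, and hence on $y(u,v)$. Every other $u$ has $\|u-v\|\ge f_v(I)$, so
$$\sum_u\|u-v\|\,L_I[y(u,v)]\ge f_v(I)\,\mu_U(I).$$
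Now sum over $I$, using $\sum_I\pi_I^2=1$ modulo null monomials. ∎

**Proof of the upper bound in Theorem 7.** A $1$-separated set has $O(1)$ points per block. So we can choose a power of two $k=\Theta(t^{1/(d-1)})$ for which the points of every chain form a small set. For a function $h(S)$ that depends only on $S\cap U$ with $U$ small, write $\tilde{\mathbb E}h$ for its mean under $\mu_U$. With $t_0$ large enough, this covers all the functions below, since each depends on $O(1)$ blocks.

Put $\bar f_v=\tilde{\mathbb E}f_v(S)$. By Lemma 10, the vector $\bar f$ satisfies (2). Together with Lemma 13, this gives
$$\sum_vr_v\le\sum_v\bar f_v\le\mathrm{SOS}_t.$$
Both sides of (4) depend only on the part of $S$ within distance $O(1)$ of $c$, so we may apply $\tilde{\mathbb E}$ to it. Sum over $c$, and add for each $v$ the event that $v$ lies in no $P_c$, on which its cost does not rise. We obtain
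$$\mathbb E_\tau\sum_v\tilde{\mathbb E}f_v(T_\tau(S))\le(1+2\lambda)\,\mathrm{SOS}_t. \tag{6}$$

Fix $\tau$ and draw a random set $R\subseteq V\setminus W$, treating the boxes in order of depth. At a box whose chain has point set $U$, draw the part of $R$ in its separator from $\mu_U$, conditioned on the choices already made in the rest of the chain. By consistency and induction, $R\cap U$ has law $\mu_U$ for every chain.

By Observation 4.2, $R$ is $1$-separated. The function $f_v(T_\tau(S))$ depends only on the blocks outside $W$ that meet the open unit ball around $v$, and these lie in one chain. Hence $\mathbb E f_v(T_\tau(R))=\tilde{\mathbb E}f_v(T_\tau(S))$.

By (6), some $\tau$ and $R$ satisfy $f(T_\tau(R))\le(1+2\lambda)\mathrm{SOS}_t$. The set $T_\tau(R)$ is $(1-\varepsilon)$-separated by Lemma 12, and $\lambda=O(\varepsilon^{-1}t^{-1/(d-1)})$. ∎

## 5 Planar Instances (w-MWIS)

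In this section $G$ is connected and planar, with edge weights in $[1,\rho]$. By replacing each weight with the distance between its endpoints and rescaling, we may always assume $\rho\le\Delta$.

### 5.1 Hardness

**Theorem 14.** *Fix $\gamma\in(0,1)$ and $b>0$. Unless P = NP, w-MWIS on planar graphs has no polynomial-time $\Delta^{1-\gamma}$ approximation, even with only two distinct weights. A polynomial-time $1+\rho/\log^bn$ approximation would solve 3SAT in time $2^{O(N^{2/b})}$.*

**Construction:** We use Lichtenstein's crossover [14]. It is a constant-size 3CNF formula whose incidence graph is planar, with four terminal variables $a,b,a',b'$ in this order on the outer face. An assignment to the terminals extends to a satisfying assignment exactly when $a=a'$ and $b=b'$.

Draw the incidence graph of a normal formula $\Phi$ with $O(N^2)$ crossings, and replace each crossing by a crossover. Along each original edge, tie consecutive copies of the variable by two implications, and let the clause use the last copy. The resulting formula $\Psi$ is planar, has size $O(N^2)$ and bounded occurrences, and is satisfiable if $\Phi$ is. An assignment that violates $e$ clauses of $\Psi$ violates at most $2e$ clauses of $\Phi$.

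We build a graph with *light* edges of weight $1$ and *heavy* edges of weight $\rho$.

- For a variable $x$ of $\Psi$ with occurrences $1,\dots,\ell$ in cyclic order, create light edges $x_i\bar x_i$. If $\ell>1$, add heavy edges $\bar x_ix_{i+1}$, with indices modulo $\ell$.
- For each clause, create a light clique with one vertex per literal. Join the vertex for the $i$th occurrence of $x$ by a heavy edge to $\bar x_i$ if the literal is positive, and to $x_i$ otherwise.
- Add a light star with at least one leaf. Join its hub by a heavy edge to one vertex of each other component.

The graph is connected and planar. Call the light pairs and cliques of the first two items *sites*. Let $B=1+\sum_Q(|Q|-1)=O(N^2)$, where $Q$ ranges over the sites.

**Proof of Theorem 14.** Given a satisfying assignment of $\Psi$, open all $x_i$ for true variables and all $\bar x_i$ for false ones. Also open one true literal in each clause, and the leaves of the star. This set is independent and costs $B$.

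Conversely, let $S$ be an independent set that leaves $e$ sites empty. The star pays at least $1$. A nonempty site $Q$ pays at least $|Q|-1$, and an empty one pays at least $\rho|Q|$. So $\mathrm{cost}(S)\ge B+\rho e$.

If no site of a variable $x$ is empty, the heavy edges force $S$ to contain all $x_i$ or all $\bar x_i$, and we set $x$ accordingly. Set the other variables arbitrarily. A clause is satisfied unless its own site or a site of one of its variables is empty. Hence $O(e)$ clauses of $\Phi$ are violated.

For satisfiable $\Phi$, a $1+\eta$ approximation thus gives an assignment that violates $O(\eta N^2/\rho)$ clauses. For the first claim, take one leaf and $\rho=N^{\lceil5/\gamma\rceil}$. Since $\Delta=O(\rho N^2)$, this count tends to $0$. For the second claim, add leaves until $\log^bn$ exceeds a large constant times $N^2$. ∎

### 5.2 Algorithm for Bounded Weights

**Theorem 15.** *For $\eta>0$ and $k=\max\{2,\lceil16\rho/\eta\rceil\}$, w-MWIS on planar graphs with weights in $[1,\rho]$ has a $1+\eta$ approximation running in time $k^{O(k)}\mathrm{poly}(n)$.*

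Taking $k=\Theta(\log n/\log\log n)$ gives the last row of Table 1.

**Algorithm:** Let $C$ be the vertex set of a maximal matching. The non-centers of any solution form a vertex cover and each pays at least $1$, so $|C|\le2\,\mathrm{OPT}$. Compute breadth-first layers, ignoring weights. For each $\tau\in\{0,\dots,k-1\}$, let $X$ consist of the vertices of $C$ in layers congruent to $\tau$ or $\tau+1$ modulo $k$.

Let $G'$ be $G-X$ with all weights rounded up to multiples of $\eta/2$. Find an independent set $S$ of $G'$ that minimizes
$$g(S)=\rho|X|+\sum_{v\notin X}\min\{\rho,\mathrm{dist}_{G'}(v,S)\}.$$
Extend $S$ to a maximal independent set of $G$, and return the best result over all $\tau$.

**Correctness:** In a maximal independent set every vertex pays at most $\rho$, so the result costs at most $g(S)$. Let $S^*$ be optimal, take $\tau$ uniformly at random, and consider $g(S^*\setminus X)$. Each vertex lies in $X$ with probability at most $2/k$. The centers of $S^*$ therefore contribute at most $2\rho|C|/k\le4\rho\,\mathrm{OPT}/k$ in expectation.

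For a non-center $v$, a shortest path to $S^*$ has at most $2\,\mathrm{dist}(v,S^*)$ vertices. It meets $X$ with probability at most $4\,\mathrm{dist}(v,S^*)/k$, and then $v$ pays at most $\rho$. Otherwise $v$ pays at most $(1+\eta/2)\,\mathrm{dist}(v,S^*)$. In total,
$$\mathbb E\,g(S^*\setminus X)\le(1+\eta/2+8\rho/k)\,\mathrm{OPT}\le(1+\eta)\,\mathrm{OPT}.$$

It remains to minimize $g$. Since $C$ is a vertex cover, each component of $G'$ lies within $k$ consecutive layers, so it has treewidth $O(k)$, as in Baker's method [2]. Give each vertex a label $\ell(v)$ that is either $\rho$ or a nonnegative multiple of $\eta/2$ below $\rho$. There are $O(k)$ labels. Require that the set $S$ of vertices labeled $0$ be independent. Also require that each $v$ with $0<\ell(v)<\rho$ have a neighbor $u$ with $\ell(u)+w'(uv)\le\ell(v)$, where $w'$ is the rounded weight.

Following such neighbors shows that $\ell(v)\ge\min\{\rho,\mathrm{dist}_{G'}(v,S)\}$, and equality for all $v$ is feasible. So minimizing $\sum_v\ell(v)$ minimizes $g$. A dynamic program on the tree decomposition does this in time $k^{O(k)}\mathrm{poly}(n)$. For each vertex of a bag, it stores the label and one bit recording whether the required neighbor has been found. ∎
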